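\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Fair Orientations: A Square-Root Barrier for Maximin Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the allocation of indivisible goods to agents with additive valuations when each good is relevant to at most $r$ agents. For $r=2$, strongly PROP1 orientations give every agent her 1-out-of-3 maximin share. We determine, up to logarithmic factors, how far this guarantee extends. We construct instances in which the 1-out-of-$d$ maximin shares cannot be met for any $d<r+\lfloor\sqrt r\rfloor$, and we prove that $d=r+O(\sqrt r\log^2 r)$ always suffices, regardless of the numbers of agents and goods. For every $d\ge r$, we also determine the best fraction of these shares that can be guaranteed, within a factor $O(\log^2 r)$.
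\end{abstract}

\section{Introduction}

In many allocation problems, an item can be used by only a few of the participants. The \emph{orientation model} describes such problems by a graph or hypergraph whose vertices are agents and whose edges are items. Every item must go to one of its incident agents, to whom it is said to be \emph{relevant} \citep{CFKS23}.

\citet{SWL26} argued that a fair share in this model should reflect the competition for each item, rather than the total number $n$ of agents. They refined the proportional share accordingly and proved that it can be met up to one item (PROP1). For goods on multigraphs they obtained a stronger property, called SPROP1: each agent receives half of the value that remains after her best item is deleted. They then showed that SPROP1 implies maximin share (MMS) fairness for $n\ge3$.

The guarantee behind this implication does not depend on $n$. The \emph{1-out-of-$d$ maximin share} of an agent is the value she can secure by dividing the items into $d$ bundles and taking the worst one \citep{Bud11}. The usual MMS is the case $d=n$, and the share grows as $d$ decreases. On multigraphs, every agent can receive her 1-out-of-3 share \citep{CM25}. Thus, when two agents compete for each item, one extra bundle is enough.

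In this paper, we ask how many extra bundles are needed when up to $r$ agents compete for each item. We call $r$ the \emph{rank}. The argument through SPROP1 extends to rank $r$ and uses $r-1$ extra bundles. On the other hand, if there are only $r$ agents in total, then $O(\log^2 r)$ extra bundles suffice \citep{FG26}. We show that the answer for orientations is far from both bounds: it is $\sqrt r$, up to logarithmic factors.

\subsection{Our Contribution}

All results concern goods, additive valuations, and $r\ge2$. Let $d^*(r)$ be the smallest $d$ such that every instance of rank at most $r$ has an orientation meeting all 1-out-of-$d$ shares. Let $\alpha(r,d)\le 1$ be the largest fraction of these shares that can always be met.

\paragraph{Exact shares}
Our main result is that
\[
r+\lfloor\sqrt r\rfloor\ \le\ d^*(r)\ \le\ r+O(\sqrt r\log^2 r).
\]
\begin{itemize}
\item The lower bound (Theorem~\ref{thm:lower}) holds even when each item has the same value for all its relevant agents and only two values occur.
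\item One extra bundle suffices only for $r=2$. We have $d^*(2)=3$, $d^*(3)=5$, and $d^*(r)\ge r+2$ for every $r\ge3$ (Proposition~\ref{prop:three}).
\item The upper bound (Theorem~\ref{thm:exact}) is independent of the numbers of agents and items. It implies that an exact MMS orientation exists whenever each item is relevant to at most $n-C\sqrt n\log^2 n$ agents, for an absolute constant $C$ (Corollary~\ref{cor:mms}).
\end{itemize}
For comparison, \citet{CM25} and \citet{SWL26} obtain exact MMS when each item is relevant to two agents, and standard rounding extends this to $(n+1)/2$ agents.

\paragraph{Approximate shares}
Below the threshold, the shares can be missed by a large factor. For every $d\ge r$, write $k=d-r+1$. We prove (Theorems~\ref{thm:lower} and~\ref{thm:approx}) that, for an absolute constant $c>0$,
\[
c\cdot\min\Big\{1,\frac{k^2}{r\log^2 r}\Big\}\ \le\ \alpha(r,d)\ \le\ \min\Big\{1,\frac{k^2}{d}\Big\}.
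\]
The extension of SPROP1 guarantees the fraction $\min\{1,k/r\}$. This is optimal for $d=r$, where $\alpha(r,r)=1/r$, but the best guarantee grows quadratically in $k$, up to the logarithmic factor.

\paragraph{Techniques}
The lower-bound instances are short to describe, and most of the work goes into proving that they are nearly the worst ones. The difficulty is that the usual reduction to agents who rank the items identically does not preserve relevance. We instead prove a selection theorem (Theorem~\ref{thm:select}) for agents whose demands overlap arbitrarily. Its proof arranges the demands in layers according to a variant of the refined proportional share. These layers turn the capacity constraints of the items into a vector balancing problem with one constraint per demand. Our positive results are existence results, and we make no claim about running time.

\subsection{Other Related Work}

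Without relevance constraints, MMS allocations may not exist \citep{KPW18,FST21}. The number of bundles known to suffice for $n$ agents was reduced from $2n-2$ \citep{AS22} to $\lfloor3n/2\rfloor$ \citep{HSS22}, $4\lceil n/3\rceil$ \citep{AGST24}, $n+O(\sqrt{n\log n})$ \citep{EG26}, and $n+O(\log^2n)$ \citep{FG26}. \citet{Far26} proved that $n+\Omega(\log^*n)$ bundles can be necessary. An instance with $r$ agents has rank at most $r$, so this gives $d^*(r)\ge r+\Omega(\log^*r)$, the best earlier asymptotic lower bound that we know. The upper bounds above do not bound $d^*(r)$, since $n$ may be arbitrarily large compared with $r$.

For orientations, \citet{DEGK24} proved that EF1 can be achieved for goods on all hypergraphs, and \citet{LSW26} studied PROPm and PROPavg in the graphical model. \citet{CM25} also considered maximin shares on multigraphs with XOS and subadditive valuations. \citet{Fei25} showed how to make bundles of bounded overlap disjoint under subadditive valuations, with a guarantee similar in form to Proposition~\ref{prop:sprop}.

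Several of our ingredients come from earlier work. A group of agents that is one large item short appears in the integrality gap of \citet{BS06}. Replacing items by better items from a preceding group is a bin packing technique \citep{KK82}. \citet{EG26} combined it with a spare item and a discrepancy argument to obtain ordinal MMS guarantees, and Section~\ref{sec:exact} follows the same outline. Classifying overlapping demands by size was used for max-min allocation by \citet{BGR21}. Finally, to avoid any dependence on $n$, we use the balancing lemma behind the proof of the Koml\'os conjecture by \citet{KL26}, which builds on the work of \citet{GFL26}.

\section{Preliminaries}

\subsection{The Orientation Model}

We write $[t]=\{1,\ldots,t\}$, and $\log$ has base two. An instance has a set $N=[n]$ of agents and a finite set $E$ of goods. Agent $i$ has a set $E_i\subseteq E$ of relevant items and a non-negative additive valuation $v_i$ that vanishes outside $E_i$. We denote by $n_e\ge1$ the number of agents to whom $e$ is relevant. The \emph{rank} of the instance is $\max_e n_e$.

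An \emph{orientation} is a partition $\pi=(\pi_1,\ldots,\pi_n)$ of $E$ with $\pi_i\subseteq E_i$ for all $i$. Any disjoint bundles $\pi_i\subseteq E_i$ can be completed to an orientation without lowering a value, so we may leave items unallocated in the proofs. Since irrelevant items are worthless, our impossibility results also hold for allocations that are not orientations.

\subsection{Solution Concepts}

Let $\Pi_d(E_i)$ be the set of partitions of $E_i$ into $d$ possibly empty bundles, and let
\[
\MMS_i^d=\max_{(P_1,\ldots,P_d)\in\Pi_d(E_i)}\ \min_{j\in[d]}v_i(P_j).
\]
This share is non-increasing in $d$. A maximizing partition is called an \emph{$\MMS^d$ partition} of agent $i$.

\begin{definition}
An orientation $\pi$ is $\alpha$-$\MMS^d$ if $v_i(\pi_i)\ge\alpha\cdot\MMS_i^d$ for every $i\in N$. It is $\MMS^d$ if this holds with $\alpha=1$, and it is MMS if it is $\MMS^n$.
\end{definition}

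\begin{definition}
For $r\ge 2$, $\alpha(r,d)$ is the largest $\alpha\in[0,1]$ such that every instance of rank at most $r$ admits an $\alpha$-$\MMS^d$ orientation, and $d^*(r)$ is the smallest $d$ with $\alpha(r,d)=1$.
\end{definition}

\section{Strongly PROP1 and Its Limits}

In this section, we first record what the argument through SPROP1 gives in rank $r$, and then present the lower bounds.

\subsection{Strongly PROP1 in Higher Rank}

We use the following standard rounding \citep{ST93}. For a set of weighted items, fix an order by non-increasing weight, and call its initial segments \emph{prefixes}.

\begin{lemma}\label{lem:round}
Let $(S_p)_{p\in\cC}$ be a finite family of non-empty sets of items with weights $u_p:S_p\to\RR_{\ge0}$. Let $x_{p,e}\ge0$, for $e\in S_p$, satisfy $\sum_p x_{p,e}\le1$ for every $e$. Then there are disjoint sets $A_p\subseteq S_p$ such that $|A_p\cap U|\ge\lfloor\sum_{e\in U}x_{p,e}\rfloor$ for every prefix $U$ of $S_p$. In particular,
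\[
u_p(A_p)\ge\sum_{e\in S_p}u_p(e)x_{p,e}-\max_{e\in S_p}u_p(e).
\]
\end{lemma}
\begin{proof}
For each $p$, place intervals of lengths $x_{p,e}$ consecutively on a line, in the fixed order. Cut their union into slots of length one and discard an incomplete last slot. Join each slot to the items that overlap it in positive length. Every item has total length at most one, so any $j$ slots have at least $j$ neighbors. By Hall's theorem, some matching covers all slots. Let $A_p$ consist of the items matched to the slots of $p$. The first $\lfloor\sum_{e\in U}x_{p,e}\rfloor$ of these slots are matched inside $U$. The last inequality follows because $u_p$ is a non-negative combination of indicators of prefixes, with coefficients summing to $\max_eu_p(e)$.
\end{proof}

\begin{proposition}\label{prop:sprop}
Every instance of rank at most $r$ has an orientation with $v_i(\pi_i)\ge\frac1r v_i(E_i\setminus F_i)$ for all $i$, where $F_i$ consists of the $r-1$ most valuable items of $E_i$ (or all of $E_i$ if it has fewer). Hence $\alpha(r,d)\ge\min\{1,\frac{d-r+1}{r}\}$ for $d\ge r$, and $d^*(r)\le2r-1$.
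\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:round} to the non-empty sets $E_i$ with weights $v_i$ and $x_{i,e}=1/r$. From a prefix $U$, agent $i$ receives at least $\lfloor|U|/r\rfloor\ge|U\setminus F_i|/r$ items. Writing $v_i$ as a non-negative combination of prefixes gives the first statement. At least $d-r+1$ bundles of her $\MMS^d$ partition avoid $F_i$, which gives the others.
\end{proof}

For $r=2$, the first statement is SPROP1.

\subsection{Non-existence Results}

\begin{theorem}\label{thm:lower}
Let $d\ge r\ge2$ and $k=d-r+1$. Then $\alpha(r,d)\le k^2/d$, even for instances in which every item is relevant to exactly $r$ agents and has a common value in $\{1,d\}$ for them. Consequently, $d^*(r)\ge r+\lfloor\sqrt r\rfloor$.
\end{theorem}
\begin{proof}
We construct the instance as follows:
\begin{itemize}
\item create $r$ agents, called \emph{hubs}, and $r-1$ \emph{large} items of value $d$ that are relevant to all hubs;
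\item for each hub, create $k$ \emph{blocks}, each consisting of $d$ items of value 1;
\item for each block, create $r-1$ agents, called its \emph{guards}. The items of the block are relevant to its hub and its guards.
\end{itemize}
The 1-out-of-$d$ share of a guard is 1. The share of a hub is $d$, because her $r-1$ large items and her $k$ blocks form $d$ bundles of value $d$.

Fix an orientation. If some guard receives nothing, we are done. Otherwise, each hub receives at most $d-(r-1)=k$ items from each of her blocks. Some hub receives no large item, and her value is at most $k^2$.

Finally, take $k=\lfloor\sqrt r\rfloor$. If $k=1$, then $k^2<r=d$. If $k\ge2$, then $k^2\le r<d$. In both cases, no $\MMS^d$ orientation exists for $d=r+\lfloor\sqrt r\rfloor-1$.
\end{proof}

Together with Proposition~\ref{prop:sprop}, the theorem gives $\alpha(r,r)=1/r$ and $d^*(2)=3$. It also rules out $d=r+1$ for all $r\ge4$. For $r=3$ and $d=4$, we have $k^2=d$, and the hub just reaches her share. We settle this case by perturbing the blocks, in the manner of the row-and-column examples of \citet{KPW18} and \citet{FST21}.

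\begin{proposition}\label{prop:three}
We have $d^*(3)=5$. Hence $d^*(r)\ge r+2$ for every $r\ge3$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:sprop}, it suffices to give an instance of rank 3 without an $\MMS^4$ orientation.

Call the rows and columns of a $4\times4$ array \emph{lines}. We claim that there is a positive matrix $M$ such that a set $S$ of cells has sum $M(S)=1$ if and only if it is a line. Consider the affine space of matrices with all line sums equal to one. If $M(S)$ is constant on this space, then the indicator of $S$ has the form $f(a)+g(b)$, where $a$ is the row and $b$ the column. An indicator takes at most two values, so $f$ or $g$ is constant. Then $S$ is a union of parallel lines, and $M(S)$ is their number. Therefore, if $S$ is not a line, the equation $M(S)=1$ defines an empty or proper affine subspace. The positive matrices form a non-empty relatively open set, so one of them avoids all these subspaces.

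Let $\gamma>0$ be the minimum of $|M(S)-1|$ over the sets $S$ that are not lines. Choose $\epsilon>0$ smaller than $\gamma/3$ and than every entry of $M$. Take the agents and items of Theorem~\ref{thm:lower} with $r=3$ and $d=4$, replace each block by 16 items arranged in an array, and define the values as follows:
\begin{itemize}
\item the first guard of a block uses $M$, with $(3\epsilon,-\epsilon,-\epsilon,-\epsilon)$ added to the first row;
\item the second guard uses $M$, with the same vector added to the first column;
\item the hub uses $M$, with $\epsilon$ added to cell $(1,1)$, and values each large item at $4+\epsilon$.
\end{itemize}
The guards have share 1, attained by the rows and by the columns, respectively. The hubs have share $4+\epsilon$.

Suppose that both guards of a block receive their shares. Each of their bundles $S$ has $M(S)\ge1-3\epsilon$, so it is a line or satisfies $M(S)\ge1+\gamma$. If one of them is not a line, the hub receives value at most $2-\gamma+\epsilon<2$ from the block. Otherwise, the two bundles are two rows or two columns. The only row acceptable to the second guard is the first row, and the only column acceptable to the first guard is the first column. Thus a guard holds cell $(1,1)$, and the hub receives value at most 2. A hub without a large item has two blocks, so her value is at most $4<4+\epsilon$.
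\end{proof}

\section{Maximin Shares and Their Approximations}

In this section, we show that Theorem~\ref{thm:lower} is tight up to logarithmic factors. Both positive results follow from one selection theorem.

\subsection{Claims and Options}

A \emph{claim} $p$ consists of a non-empty set $S_p$ of items and weights $u_p(e)>0$ for $e\in S_p$. In a \emph{claim system of rank $r$}, each agent $i$ owns a finite set $\cC_i$ of claims on pairwise disjoint sets, and every item belongs to at most $r$ claims in total. Let $\cC$ be the set of all claims. A vector of \emph{rates} $z\in\RR_{\ge0}^{\cC}$ is \emph{feasible} if there are numbers $x_{p,e}\ge0$, for $e\in S_p$, such that
\[
\sum_{p}x_{p,e}\le1\quad\text{for every }e,\qquad
\sum_{e\in S_p}u_p(e)x_{p,e}\ge z_p\,u_p(S_p)\quad\text{for every }p.
\]
That is, each claim can fractionally receive a $z_p$ portion of its total weight. An agent can usually be satisfied in several ways, each described by a vector of rates on her own claims.

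\begin{theorem}\label{thm:select}
There is an absolute constant $C_0\ge1$ with the following property. Consider a claim system of rank $r\ge2$ and real numbers $D,\eta>0$. Suppose that each agent $i$ has a probability distribution on finitely many vectors in $\RR_{\ge0}^{\cC_i}$, called her options, such that (1) the rates in each option sum to at most $\eta$, and (2) the expected rate of each claim is at most $1/D$. If
\begin{equation}\label{eq:cond}
D\ \ge\ r+6+C_0\,D\eta\log^2r,
\end{equation}
then one can select an option for every agent so that the resulting vector of rates is feasible.
\end{theorem}

In expectation, the claims use at most $r/D$ of each item. The theorem says that, apart from the term $6/D$, spare capacity of order $\eta\log^2r$ suffices to replace the distributions by single options. The linear dependence on $\eta$ is what we need. Independent sampling can make the load of an item fluctuate on the order of $\sqrt\eta$. The proof is given in Appendix~\ref{app:select}.

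\subsection{Exact Shares}\label{sec:exact}

\begin{theorem}\label{thm:exact}
There is an absolute constant $C$ such that $d^*(r)\le r+C\sqrt r\log^2r$ for every $r\ge2$.
\end{theorem}
\begin{proof}
Set
\[
\Lambda=\lceil\log r\rceil,\qquad H=2^\Lambda,\qquad \kappa=\lceil\sqrt r\log r\rceil,\qquad D=r+6+\lceil8C_0\sqrt r\log^2r\rceil,
\]
and $d=D+\kappa(\Lambda+2)=r+O(\sqrt r\log^2r)$. We show that every instance of rank at most $r$ has an $\MMS^d$ orientation. By Proposition~\ref{prop:sprop}, we may assume $D\le2r$.

Fix an agent $i$ and her $\MMS^d$ partition. By adding dummy items of value zero that are relevant only to her, we may assume that every bundle has at least $H$ items. Sort each bundle by non-increasing value. The \emph{position} of an item is its index in its own bundle.

For $h=1,2,4,\ldots,H$ in turn, set aside the $\kappa$ remaining bundles whose items in position $h$ are the most valuable. Let $W_{h,0}$ consist of the first $h$ items of each of these bundles, so $|W_{h,0}|=\kappa h$. Call the $D+\kappa$ bundles that are never set aside \emph{surviving}. Every item of $W_{h,0}$ is worth at least as much as every item in position $h$ or later of a surviving bundle.

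For each $h=1,2,4,\ldots,H/2$, collect the items in positions $h,\ldots,2h-1$ of the surviving bundles. Sort them by non-increasing value and cut the list into consecutive sets $W_{h,1},\ldots,W_{h,g}$ of size $\kappa h$, of which the last may be smaller. For every $j\in[g]$, the set $W_{h,j-1}$ has exactly $\kappa h$ items, each worth at least as much as every item of $W_{h,j}$. Finally, let $R$ be the set of positively valued items in position $H$ or later of the surviving bundles.

Take the $D$ surviving bundles $P$ with the smallest values $v_i(P\cap R)$. Each defines an option, which has probability $1/D$. The claims of agent $i$ and their rates in the option of $P$ are as follows:
\begin{itemize}
\item for each $h=1,2,4,\ldots,H/2$ and $j\in[g]$, the set $W_{h,j-1}$ with unit weights and rate $|P\cap W_{h,j}|/(\kappa h)$;
\item the set $W_{H,0}$ with unit weights and rate $1/(\kappa H)$;
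\item if $R\ne\emptyset$, the set $R$ with weights $v_i$ and rate $v_i(P\cap R)/v_i(R)$.
\end{itemize}
These sets are disjoint and consist of items relevant to $i$. Doing this for all agents gives a claim system of rank $r$.

We verify the conditions of Theorem~\ref{thm:select}. For each $h$, the rates of the first kind sum to $h/(\kappa h)=1/\kappa$. The rate of $R$ is at most $1/\kappa$, because $\kappa$ other surviving bundles contain at least as much value from $R$ as $P$ does. Hence the rates in an option sum to at most $(\Lambda+2)/\kappa\le4/\sqrt r=:\eta$. Since the bundles are disjoint, claims of the first and third kinds have expected rate at most $1/D$. So does $W_{H,0}$, as $\kappa H\ge2r\ge D$. Finally, $D\eta\le8\sqrt r$, so \eqref{eq:cond} holds.

Select options by Theorem~\ref{thm:select}, and round the fractional assignment by Lemma~\ref{lem:round}. Suppose that the option of $P$ is selected for agent $i$. Her claim on $W_{h,j-1}$ fractionally receives at least $|P\cap W_{h,j}|$ items. This number is an integer, so the claim receives at least as many items after rounding. Together, the claims of the first kind give her value at least $v_i(P\setminus R)$. Similarly, she receives an item from $W_{H,0}$. From $R$, she receives value at least $v_i(P\cap R)$ minus the value of one item of $R$, and the item from $W_{H,0}$ covers this loss. Her total value is therefore at least $v_i(P)\ge\MMS_i^d$. Deleting the dummy items does not change it.
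\end{proof}

\begin{corollary}\label{cor:mms}
If every item is relevant to at most $n-C\sqrt n\log^2n$ agents, then an MMS orientation exists.
\end{corollary}
\begin{proof}
Rank one is trivial. For rank $r\ge2$, we have $d^*(r)\le r+C\sqrt n\log^2n\le n$.
\end{proof}

\subsection{Approximate Shares}

\begin{theorem}\label{thm:approx}
There is an absolute constant $c>0$ such that, for all $d\ge r\ge2$ and $k=d-r+1$,
\[
\alpha(r,d)\ge c\cdot\min\Big\{1,\frac{k^2}{r\log^2r}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $c=1/(64C_0)$, and let $\alpha$ denote the right-hand side. If $k\ge r$ or $k\le64C_0\log^2r$, then the statement follows from Proposition~\ref{prop:sprop}. We thus assume $64C_0\log^2r<k<r$. Set $D=r+k/2$, so that $D\le2r$ and $d-D=k/2-1\ge k/4$.

Ignore the agents with share zero, and scale the other valuations so that $\MMS_i^d=1$. An item is \emph{large} for agent $i$ if $v_i(e)\ge\alpha$, and \emph{small} if $0<v_i(e)<\alpha$. She has one claim on her large items, with unit weights, and one on her small items, with weights $v_i$. Empty claims are omitted. Let $g$ be her number of large items. We use two options, each with a single non-zero rate.
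\begin{itemize}
\item If $g>0$, the \emph{large option} has rate $1/g$ on the large items. After rounding by Lemma~\ref{lem:round}, it yields a large item.
\item If $g<D$, the \emph{small option} has rate $2\alpha/(d-g)$ on the small items. At least $d-g$ bundles of her $\MMS^d$ partition contain no large item, so her small items are worth at least $d-g$. This option yields fractional value at least $2\alpha$, and value at least $\alpha$ after rounding.
\end{itemize}

If $g\ge D$, she uses only the large option, whose rate is at most $1/D$. If $g\le D/2$, she uses only the small option, whose rate is at most $4\alpha/D\le1/D$. Otherwise, she uses the large option with probability $g/D$ and the small option with probability $(D-g)/D$. In each case, all expected rates are at most $1/D$, and every option used has rate at most $\eta:=2/D+8\alpha/k$. Moreover,
\[
6+C_0D\eta\log^2r\ \le\ \big(6+2C_0\log^2r\big)+\frac{16C_0\,\alpha r\log^2r}{k}\ \le\ \frac k4+\frac k4=D-r.
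\]
Theorem~\ref{thm:select} and Lemma~\ref{lem:round} now give each of these agents value at least $\alpha$.
\end{proof}

\section{Conclusion}

We studied how far the maximin share guarantee of SPROP1 orientations extends beyond multigraphs. For additive goods in rank $r$, the number of extra bundles needed lies between $\lfloor\sqrt r\rfloor$ and $O(\sqrt r\log^2r)$. Bounding the competition for each item therefore yields strong guarantees for any number of agents, but provably weaker ones than bounding the number of agents itself.

It remains open whether any logarithmic factor is necessary. The first undetermined value is $d^*(4)\in\{6,7\}$. It would also be interesting to compute the orientations efficiently, and to find the corresponding threshold for chores, where each item should be relevant to \emph{at least} $r$ agents.

\newpage
\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:select}}\label{app:select}

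We need two lemmas on vector balancing. The first is due to \citet{KL26}, who work with finitely supported distributions. We repeat their argument for densities. Below, $\RR^\nu\times\{0,1\}^j$ carries the product of Lebesgue and counting measure, and a vector $y\in\RR^\nu$ is identified with $(y,0)\in\RR^{\nu+j}$.

\begin{lemma}\label{lem:shift}
Let $\rho$ be a probability density on $\RR^\nu\times\{0,1\}^j$ with finite first moment and mean $\xi$. Let $y_1,\ldots,y_t\in\RR^\nu$ satisfy $\|\rho(\cdot+6y_l)-\rho\|_1\le2/3$ for every $l$. Then there are signs $\epsilon_l\in\{-1,1\}$ with $\xi+\sum_l\epsilon_ly_l\in\conv\{x:\rho(x)>0\}$.
\end{lemma}
\begin{proof}
We use induction on $t$, for all $j$ at once. For $t=0$, recall that in finite dimension, the mean of a distribution lies in the convex hull of every set of full measure. For $t\ge1$, put $y=y_t$ and define a density on $\RR^\nu\times\{0,1\}^{j+1}$ by
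\[
\rho'(x,0)=\tfrac12\max\{\rho(x+3y),\rho(x-3y)\},\qquad
\rho'(x,1)=\tfrac12\min\{\rho(x+3y),\rho(x-3y)\}.
\]
Its mean is $(\xi,\beta)$, where $\beta=\frac12\big(1-\frac12\|\rho(\cdot+6y)-\rho\|_1\big)\ge\frac13$. Sorting two pairs of numbers does not increase their $\ell_1$ distance, so $\rho'$ satisfies the hypothesis for $y_1,\ldots,y_{t-1}$. By induction, there is a point $\xi'=\xi+\sum_{l<t}\epsilon_ly_l$ such that $(\xi',\beta)$ is a finite convex combination of points at which $\rho'$ is positive.

In this combination, the points $(x,0)$ have total weight $1-\beta$, and for each of them, $\rho$ is positive at one of $x\pm3y$. Move each such $x$ to such a point. The points $(x,1)$ have total weight $\beta$, and for each of them, $\rho$ is positive at both of $x\pm3y$. Move each such $x$ to $x+3\tau y$, where $\tau\in[-1,1]$. We conclude that, for some $a$ with $|a|\le1-\beta$,
\[
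\xi'+3(a+\beta\tau)y\in\conv\{x:\rho(x)>0\}\qquad\text{for all }\tau\in[-1,1].
\]
The closed interval $[a-\beta,a+\beta]\subseteq[-1,1]$ has length at least $2/3$, so it contains $1/3$ or $-1/3$. This provides $\epsilon_t$.
\end{proof}

The theorem of \citet{Ban98} would give the next lemma with the number of vectors $\psi_p$ in place of $\Delta$. Lemma~\ref{lem:shift} lets us avoid that dependence.

\begin{lemma}\label{lem:balance}
Let $(\psi_p)$ be finitely many vectors in $\RR^\nu$ with $\|\psi_p\|_2\le1$, and let $\Delta\ge2$. Call $y\in\RR^\nu$ admissible if $\|y\|_2\le1$ and $\sum_p|\ip{\psi_p}{y}|\le\Delta$. Let $Y_1,\ldots,Y_n$ be finite sets of admissible vectors, and let $\bar y_i\in\conv Y_i$. Then there are $y_i\in Y_i$ such that
\[
\Big|\Big\langle\psi_p,\sum_i(y_i-\bar y_i)\Big\rangle\Big|\le C_1\sqrt{\log\Delta}\qquad\text{for every }p,
\]
where $C_1=144$.
\end{lemma}
\begin{proof}
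Let $L=1+\sqrt{2\ln(2\Delta)}$, so $2\le L\le3\sqrt{\log\Delta}$. Let $K=\{x:|\ip{\psi_p}{x}|\le L\text{ for all }p\}$. Let $G$ be a standard Gaussian vector conditioned on $K$, and let $\rho$ be its density. Its mean is zero.

For $a\ne0$, the density of $\ip aG$ at $t$ is proportional to the density of $Z_a\sim\mathcal N(0,\|a\|_2^2)$, multiplied by the $(\nu-1)$-dimensional Gaussian measure of the slice $\{x\in K:\ip ax=t\}$. This factor is even in $t$. It is also log-concave, since marginals of log-concave functions are log-concave \citep{Pre73}. Hence it is non-increasing in $|t|$. It follows that $|\ip aG|$ is stochastically dominated by $|Z_a|$. For $a=\psi_p$, the factor vanishes when $|t|>L$, so the domination also holds with $Z_a$ conditioned on $|Z_a|\le L$.

Let $y$ be admissible, and put $h=y/4$ and $\tau_p=|\ip{\psi_p}{h}|\le1$. For $\psi_p\neq0$, the density of $Z_{\psi_p}$ on $[L-1,L]$ is at most $e^{-(L-1)^2/2}/\sqrt{2\pi}\le1/(5\Delta)$, and $\Pr[|Z_{\psi_p}|\le L]\ge4/5$. Therefore
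\[
\Pr[G+h\notin K]\le\sum_p\Pr\big[|\ip{\psi_p}{G}|>L-\tau_p\big]\le\sum_p\frac{\tau_p}{2\Delta}\le\frac18.
\]
If $x$ and $x+h$ lie in $K$, then $\rho(x+h)/\rho(x)\ge1-\ip xh-\|h\|_2^2/2$. By the symmetry of $G$,
\begin{align*}
\tfrac12\|\rho(\cdot+h)-\rho\|_1
&=\EE\Big[\Big(1-\frac{\rho(G+h)}{\rho(G)}\Big)^{+}\Big]\\
&\le\Pr[G+h\notin K]+\tfrac12\EE|\ip Gh|+\tfrac12\|h\|_2^2
\le\frac18+\frac18+\frac1{32}<\frac13.
\end{align*}
Applying Lemma~\ref{lem:shift} to the vectors $y/24$, we find that every finite list of admissible vectors has a signed sum in $24K$.

We finish by repeated halving \citep{LSV86}. Suppose first that each $\bar y_i$ is the average of a list of $2^j$ members of $Y_i$. Split each list into pairs $(y,y')$. The vectors $(y-y')/2$, taken over all lists, are admissible, so they have a signed sum in $24K$. Keep $y$ from a pair if its sign is positive, and keep $y'$ otherwise. This halves the lists and changes the sum of their averages by a vector in $2^{1-j}\cdot24K$. After $j$ rounds, one vector remains in each list, and the total change lies in $48K$. This is the required bound. For general $\bar y_i$, approximate by such averages. There are finitely many selections, so one of them satisfies the bound in the limit.
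\end{proof}

We can now prove the selection theorem.

\begin{proof}[Proof of Theorem \ref{thm:select}]
Ignore the items that belong to no claim. Set $C_0=816\,C_1$ and
\[
b=68\,C_1D\eta\log r,\qquad B=1+3b\log r,\qquad D'=\frac{r-1}{r}D.
\]
By \eqref{eq:cond}, we have $\frac r{r-1}(r+2B)\le r+2+4B=r+6+12b\log r\le D$. That is,
\begin{equation}\label{eq:room}
r+2B\le D'.
\end{equation}

\paragraph{Step 1: common weights.}
We first reduce to the case where all claims agree on the weight of an item within a factor of two. We use a Perron--Frobenius type of reweighting, as in \citet{ALSS21}.

Scale the weights so that $u_p(S_p)=1$, and extend $u_p$ by zero outside $S_p$. The non-negative matrix $A$ with entries $A_{pq}=u_q(S_p)$ has column sums at most $r$. Hence the series $\lambda=\sum_{j\ge0}(A/2r)^j\mathbf 1$ converges, $\lambda\ge\mathbf 1$, and $A\lambda\le2r\lambda$. Define $w(e)=\sum_q\lambda_qu_q(e)>0$. Then $w(S_p)=(A\lambda)_p\le2r\lambda_p$.

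For $e\in S_p$, the ratio $\lambda_pu_p(e)/w(e)$ lies in $(0,1]$. Let $J=\lceil\log(2r^2)\rceil$, so $J\le4\log r\le r^2$. The items of $S_p$ with ratio at most $2^{-J}$ have total $u_p$-weight at most $2^{-J}w(S_p)/\lambda_p\le1/r$. Discard them from $p$. For each $j\in[J]$, turn the items with ratio in $(2^{-j},2^{1-j}]$, if there are any, into a new claim with weights $2^j\lambda_pu_p$. In every option, give each new claim $r/(r-1)$ times the rate of $p$.

If the new rates are feasible, then so are the original ones, since at least a $1-1/r$ portion of each claim was kept. From now on, $\cC$ denotes the new system, which still has rank $r$. Writing $\bar z_p$ for the expected rate of $p$, we have
\begin{equation}\label{eq:reduced}
w(e)\le u_p(e)\le2w(e)\ \ (e\in S_p),\qquad \bar z_p\le1/D',\qquad \|z\|_1\le2J\eta,\qquad\|z\|_2\le2\sqrt J\eta
\end{equation}
for every claim $p$ and every option $z$.

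\paragraph{Step 2: layers.}
For $X\subseteq\cC$, let $\deg_X(e)$ be the number of claims in $X$ that contain $e$. Let $\theta_t=2^{-t}\max_pw(S_p)$ and $a_0(e)=B$. For $t=1,2,\ldots$, let $X_t$ be a possibly empty set of unassigned claims that maximizes the potential \citep[cf.][]{Ros73}
\[
\sum_ew(e)\sum_{j=1}^{\deg_X(e)}\frac1{a_{t-1}(e)+j}\ -\ \theta_t|X|
\]
over all sets $X$ of unassigned claims. Assign these claims to layer $t$, and put $a_t(e)=a_{t-1}(e)+\deg_{X_t}(e)$. Thus $B\le a_t(e)\le B+r$.

Adding a claim to $X_t$ cannot increase the potential. So every claim $p$ that is unassigned after round $t$ satisfies
\begin{equation}\label{eq:unassigned}
\sum_{e\in S_p}\frac{w(e)}{a_t(e)+1}\le\theta_t.
\end{equation}
This also holds for $t=0$. The left-hand side is at least $w(S_p)/(B+r+1)>0$, so all claims are assigned after some finite number $T$ of rounds. We claim that
\begin{equation}\label{eq:layer}
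\theta_t\le\sum_{e\in S_p}\frac{w(e)}{a_t(e)}\le2\theta_t\qquad\text{for every }p\in X_t.
\end{equation}
The lower bound holds because removing $p$ from $X_t$ cannot increase the potential. The upper bound follows from \eqref{eq:unassigned} for round $t-1$, since $a_t(e)\ge a_{t-1}(e)+1$ on $S_p$. Apart from the offset $B$, the sum in \eqref{eq:layer} is the refined proportional share of $p$ among the first $t$ layers, under the weights $w$.

Next, we distribute a reserve of each item over the layers. Let $b_t(e)=b\,(1-a_t(e)/a_{t+1}(e))$ for $1\le t<T$, and let $b_T(e)=b$. By telescoping and the inequality $1-1/x\le\ln x$, for every $s\in[T]$,
\begin{equation}\label{eq:reserve}
\sum_{t=s}^T\frac{b_t(e)}{a_t(e)}=\frac b{a_s(e)},\qquad\text{and}\qquad\sum_{t=1}^Tb_t(e)\le b\,(1+\ln(r+1))\le B.
\end{equation}
For $0\le t\le T$, define the \emph{capacity} $c_t(e)=a_t(e)+\sum_{\tau=1}^tb_\tau(e)$. Then
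\begin{equation}\label{eq:cap}
a_t(e)\le c_t(e)\le2a_t(e),\qquad c_T(e)\le r+2B\le D',
\end{equation}
where the last inequality is \eqref{eq:room}. None of these quantities depends on which options are selected.

\paragraph{Step 3: selecting the options.}
We define vectors in $\RR^{E\times[T]}$. For $q\in X_t$ and $p\in X_s$, let
\[
\phi_q(e,t)=\sqrt{\frac{w(e)}{\theta_tc_t(e)}}\quad(e\in S_q),\qquad
\psi_p(e,\tau)=\frac{u_p(e)}{\theta_s}\sqrt{\frac{\theta_\tau}{w(e)c_\tau(e)}}\quad(e\in S_p,\ \tau\ge s),
\]
with all other coordinates zero. Then $\ip{\psi_p}{\phi_q}=0$ if $t<s$, and
\begin{equation}\label{eq:inner}
\ip{\psi_p}{\phi_q}=\frac1{\theta_s}\sum_{e\in S_p\cap S_q}\frac{u_p(e)}{c_t(e)}\qquad\text{if }t\ge s.
\end{equation}
By \eqref{eq:reduced}, \eqref{eq:layer}, and \eqref{eq:cap},
\[
\|\phi_q\|_2^2\le2,\qquad
\|\psi_p\|_2^2\le\sum_{\tau\ge s}\frac{\theta_\tau}{\theta_s^2}\sum_{e\in S_p}\frac{4w(e)}{a_s(e)}\le16.
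\]
Moreover, $\theta_s\ge\theta_t$ in \eqref{eq:inner}, and each item lies in at most $r$ claims. Hence, for $q\in X_t$,
\[
\sum_{p\in\cC}|\ip{\psi_p}{\phi_q}|\le\frac r{\theta_t}\sum_{e\in S_q}\frac{2w(e)}{a_t(e)}\le4r.
\]

Represent an option $z$ of agent $i$ by the vector $y(z)=\sum_{q\in\cC_i}z_q\phi_q$. Her claims are disjoint, so the vectors in this sum are orthogonal. By \eqref{eq:reduced},
\[
\|y(z)\|_2\le3\sqrt J\eta,\qquad\sum_p|\ip{\psi_p}{y(z)}|\le8rJ\eta.
\]
Thus Lemma~\ref{lem:balance} applies to the vectors $\psi_p/4$ and $y(z)/(3\sqrt J\eta)$, with $\Delta=r^2$ and with $\bar y_i$ the expectation of the vector of agent $i$. It selects one option for each agent. From now on, $z\in\RR_{\ge0}^\cC$ denotes the resulting vector of rates. For every $p$,
\begin{equation}\label{eq:disc}
\sum_q(z_q-\bar z_q)\ip{\psi_p}{\phi_q}\le12\sqrt J\eta\cdot C_1\sqrt{2\log r}\le34\,C_1\eta\log r\le\frac b{2D'}.
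\end{equation}
Define the load of layer $t$ on item $e$, and its deviation from the mean, by
\[
\ell_t(e)=D'\sum_{q\in X_t:\,e\in S_q}z_q,\qquad\delta_t(e)=D'\sum_{q\in X_t:\,e\in S_q}(z_q-\bar z_q).
\]
Since $\bar z_q\le1/D'$, we have $\ell_t(e)\le\deg_{X_t}(e)+\delta_t(e)$. By \eqref{eq:inner}, inequality \eqref{eq:disc} becomes
\begin{equation}\label{eq:felt}
\sum_{e\in S_p}u_p(e)\sum_{t=s}^T\frac{\delta_t(e)}{c_t(e)}\le\frac{b\,\theta_s}2\qquad\text{for every }p\in X_s.
\end{equation}

\paragraph{Step 4: dividing the items.}
Fix an item $e$, and omit it from the notation. We admit the layers one at a time. When layer $t$ is admitted, we multiply its load and those of all earlier layers by
\[
f_t=\frac{c_t}{c_{t-1}+\ell_t}>0.
\]
By induction, the total scaled load after round $t$ is at most $c_t$. In the end, layer $s$ is scaled by $\sigma_s=\prod_{t=s}^Tf_t$, and $\sum_s\sigma_s\ell_s\le c_T\le D'$. Therefore, the numbers
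\[
x_{p,e}=z_p\,\sigma_s(e)\qquad(p\in X_s,\ e\in S_p)
\]
satisfy $\sum_px_{p,e}\le1$ for every item.

It remains to bound the weight received by each claim. Since $c_t-c_{t-1}=\deg_{X_t}+b_t$,
\[
\ln f_t\ge1-\frac1{f_t}=\frac{c_t-c_{t-1}-\ell_t}{c_t}\ge\frac{b_t-\delta_t}{c_t}.
\]
Using $\sigma_s\ge1+\ln\sigma_s$ together with \eqref{eq:reserve} and \eqref{eq:cap}, we obtain
\[
\sigma_s(e)\ge1+\frac b{2a_s(e)}-\sum_{t=s}^T\frac{\delta_t(e)}{c_t(e)}.
\]
For $p\in X_s$, multiply this by $u_p(e)$ and sum over $e\in S_p$. The middle term contributes at least $b\theta_s/2$, by \eqref{eq:reduced} and \eqref{eq:layer}. The last term subtracts at most $b\theta_s/2$, by \eqref{eq:felt}. Hence
\[
\sum_{e\in S_p}u_p(e)x_{p,e}=z_p\sum_{e\in S_p}u_p(e)\sigma_s(e)\ge z_p\,u_p(S_p),
\]
and the selected rates are feasible.
\end{proof}

\end{document}
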